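# On proper priors for Bayes factor functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes factor functions (BFFs) for $t$ and $F$ tests are computed from the test statistic, with no prior on the error variance. We ask whether their values are also Bayes factors for the full data under some pair of *proper* priors. For normal linear models with a fixed design, we give a necessary and sufficient condition. For an $F_{k,m}$ test and a regular prior density of order $\lambda^{a-1}$ near the null, the condition is $a<(k+m)/2$. Thus $g$-prior and Jeffreys–Zellner–Siow Bayes factors are exact proper-prior Bayes factors, normal-moment Bayes factors of order $r$ are so precisely when $m>2r$, and inverse-moment and inverse gamma Bayes factors never are. In variable selection among unsaturated models, we construct proper priors that reproduce all posterior model probabilities from any proper mixture of $g$-priors. These probabilities are therefore admissible under Brier loss. In the one-sample problem, no pair of proper priors works at two sample sizes.

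## 1. Introduction

A Bayes factor is the ratio of the probability densities that two hypotheses assign to the data. The default Bayes factors for normal means and regression coefficients are not constructed in this way. Following Jeffreys (1961), they assign an improper prior to the error scale $\sigma$ and to the coefficients that the hypotheses share (Zellner and Siow, 1980; Liang et al., 2008; Rouder et al., 2009). This practice is usually defended by invariance (Berger et al., 1998; Bayarri et al., 2012). Johnson (2005) avoided nuisance parameters by modeling the test statistic itself. Johnson et al. (2023) then proposed reporting the result over a range of prior scales as a Bayes factor function (BFF).

Datta et al. (2025a) compared BFFs based on normal, Cauchy, normal-moment and inverse-moment priors, together with their analogues for $F$ tests. They recommended inverse-moment and inverse gamma priors, which accumulate evidence for true null hypotheses most quickly. In this article, we put a different question to the same priors. *Could a Bayesian who holds proper priors on all parameters, and who sees all of the data, obtain exactly the reported Bayes factor, whatever the data turn out to be?*

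The familiar proper priors do not achieve this. Conjugate priors give Bayes factors that depend on the scale of the data and can remain bounded as $|t|\to\infty$ (Mulder et al., 2017). Shively and Walker (2013) give examples in which proper priors on nuisance parameters lead to tests that are worse than the classical ones.

The closest positive result is due to Kiefer and Schwartz (1965). To prove that classical tests are admissible, they constructed special proper priors whose Bayes factor is, in the univariate case, proportional to a power of $1-R^2$. Takada (1982) proved the admissibility of certain classical variable selection rules. For admissibility of a test, any increasing function of the statistic will do, whereas here the whole function is prescribed. We borrow two devices from Kiefer and Schwartz: writing the precision as a constant plus a random term, and choosing the prior variance of a nuisance mean to offset its sampling variance. We know of no earlier characterization of the effect-size priors for which exact agreement is possible, and of no proper priors known to yield the Jeffreys–Zellner–Siow (JZS) Bayes factor.

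The answer turns on how quickly the prior vanishes at the null value. The property that recommends inverse-moment priors is the one that prevents any proper priors from reproducing their Bayes factors.

The article is organized as follows:

- Section 2 defines the Bayes factors and states the problem.
- Section 3 gives a necessary and sufficient condition and applies it to the standard classes of priors.
- Section 4 constructs explicit priors, and considers sample size and approximation.
- Section 5 treats the two-sample $t$ test and variable selection.
- Section 6 considers replicated experiments.

Proofs appear in the Supplementary Material at the end of the article.

## 2. Proper representations of BFFs

After an orthogonal transformation, the data for a linear hypothesis in a normal linear model consist of independent vectors
$$
X\sim N_k(\sigma\delta,\sigma^2I),\qquad W\sim N_m(0,\sigma^2I),\qquad Y\sim N_d(\beta,\sigma^2I),
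$$
where $k,m\ge1$ and $d\ge0$. The null hypothesis is $\delta=0$, and $(\sigma,\beta)$ are nuisance parameters. Define
$$
N=\frac{k+m}{2},\qquad S=|X|^2+|W|^2,\qquad U=\frac{X}{\sqrt S}.
$$
The $F_{k,m}$ statistic satisfies $|U|^2=kF/(kF+m)$. When $k=1$, the $t_m$ statistic satisfies $U=t/\sqrt{m+t^2}$.

Let $G$ be a probability distribution on $(0,\infty)$ for $\lambda=|\delta|^2$. For a $t$ test, $\lambda$ is thus the square of the usual noncentrality parameter. Write $\delta=\sqrt\lambda\,\xi$, with $\xi$ independent of $\lambda$. For $F$ tests and two-sided $t$ tests, $\xi$ is uniform on the unit sphere. For one-sided $t$ tests, $\xi=1$.

For fixed $\sigma$, the likelihood ratio is $\exp(\delta'X/\sigma-\lambda/2)$. Under the null hypothesis, $S/\sigma^2\sim\chi^2_{2N}$ is independent of $U$. The Bayes factor based on the test statistic is therefore
$$
BF_G(U)=E\exp\!\left(-\lambda/2+\sqrt{\lambda Q}\;\xi'U\right),\tag{1}
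$$
where $\lambda\sim G$, $Q\sim\chi^2_{2N}$ and $\xi$ are independent. The integrand is at most $\exp(Q|U|^2/2)$, so $BF_G$ is finite and continuous for $|U|<1$. It is strictly increasing in $|U|$, or in $U$ for one-sided tests. Its null expectation is 1 for every $(\sigma,\beta)$. A BFF is obtained by varying the scale of $G$.

Now let $\Pi_0$ be a probability distribution for $(\sigma,\beta)$ and $\Pi_1$ a probability distribution for $(\sigma,\beta,\delta)$. Let $m_0$ and $m_1$ be the resulting marginal densities of $(X,W,Y)$. We say that $(\Pi_0,\Pi_1)$ **represents** $G$ if
$$
m_1=BF_G\,m_0\quad\text{almost everywhere},\tag{2}
$$
and that $G$ is **representable** if such a pair exists.

The definition places no further restriction on the priors. Lemma S1 shows, however, that a representing $\Pi_1$ must give $\delta$ the distribution of $\sqrt\lambda\,\xi$. The two analyses then agree about the prior on effect size as well as about the Bayes factor.

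## 3. Comparisons of classes of prior distributions

For a probability distribution $\Pi$ on $\sigma$, and for $s>0$, define
$$
\psi_\Pi(s)=\int\left(\frac{s}{\sigma^2}\right)^{N}e^{-s/(2\sigma^2)}\,\Pi(d\sigma),\qquad
L_G(s)=\int\lambda^{-N}e^{-\lambda/2-s/(2\lambda)}\,G(d\lambda).
$$
A function on $(0,\infty)$ is *completely monotone* if it is the Laplace transform of a nonnegative measure on $[0,\infty)$. The following criterion applies to every $G$.

**Theorem 3.1 (criterion).** *$G$ is representable if and only if there is a probability distribution $\Pi$ on $\sigma$ such that*
$$
s\mapsto\psi_\Pi(s)\,L_G(vs)\quad\text{is completely monotone for every }v>0.\tag{3}
$$
*The marginal distribution of $\sigma$ under any representing null prior satisfies (3).*

In particular, the number $d$ of nuisance coefficients is irrelevant. The next two theorems make the criterion explicit.

**Theorem 3.2 (obstruction).** *If $\int\lambda^{-b}G(d\lambda)<\infty$ for every $0<b<N$, then $G$ is not representable.*

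**Theorem 3.3 (threshold).** *Suppose that $G$ has a positive, continuously differentiable density $q$. Suppose that $\lambda q'(\lambda)/q(\lambda)$ is bounded above on $[1,\infty)$ and tends to $a-1$ as $\lambda\downarrow0$, where $0\le a\le\infty$. Then $G$ is representable if and only if*
$$
a<\frac{k+m}{2}.
$$

Table 1 applies Theorem 3.3 to the priors compared by Datta et al. (2025a). Because $a$ does not depend on the prior scale, each entry holds along the entire BFF.

**Table 1.** Representability of standard priors. Entries for $t$ tests cover both one-sided and two-sided tests.

| Test | Prior on noncentrality parameter | $a$ | Representable |
|---|---|---|---|
| $t_m$ | Normal ($g$-prior) | $1/2$ | Always |
| $t_m$ | Cauchy (JZS) | $1/2$ | Always |
| $t_m$ | Normal moment of order $r$ | $r+1/2$ | Iff $m>2r$ |
| $t_m$ | Inverse moment, any shape | $\infty$ | Never |
| $F_{k,m}$ | Squared Cauchy | $1/2$ | Always |
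| $F_{k,m}$ | Exponential | $1$ | Iff $k+m>2$ |
| $F_{k,m}$ | Gamma with shape $k/2+r$ | $k/2+r$ | Iff $m>2r$ |
| $F_{k,m}$ | Inverse gamma, any shape | $\infty$ | Never |

The obstruction can be read from the BFF itself. Suppose that $\lambda=\tau\lambda_1$, with $\tau$ indexing the curve. At a test statistic of zero, the BFF equals $Ee^{-\tau\lambda_1/2}$, and
$$
\int_0^\infty\tau^{b-1}Ee^{-\tau\lambda_1/2}\,d\tau=2^b\,\Gamma(b)\,E\lambda_1^{-b}.
$$
If this curve is $O(\tau^{-N})$ as $\tau\to\infty$, Theorem 3.2 shows that no prior in the family is representable. Proper priors thus limit the rate at which a BFF can favor the null hypothesis over large effects.

Datta et al. (2025a) ranked priors by the expected posterior probability of the true hypothesis, $\mathrm{D_{EP}}=\int m_1^2/(m_0+m_1)$ (Wagenmakers and Grasman, 2025). They computed it from the test statistic. Representability determines when this is also its value for the full data.

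**Corollary 1.** *Let $\Pi_0$ and $\Pi_1$ be proper priors, with $\delta$ distributed as $\sqrt\lambda\,\xi$ under $\Pi_1$. Then $\mathrm{D_{EP}}$ for the full data is at least $\mathrm{D_{EP}}$ for the test statistic. Equality holds if and only if $(\Pi_0,\Pi_1)$ represents $G$.*

The $\mathrm{D_{EP}}$ curves for normal and Cauchy priors are therefore attained by least favorable proper priors. In contrast, every Bayesian with proper priors and an inverse-moment prior on the effect size loses information by reducing the data to $t$.

## 4. Construction of representing priors

### 4.1 Mixtures of gamma densities

Every representable prior in Table 1 is a scale mixture of gamma distributions with shape $a<N$. For this class, the representing priors have a simple form.

**Theorem 4.1 (explicit priors).** *Let $0<a<N$. Let $A\sim\chi^2_{2a}$, $D\sim\chi^2_{2N-2a}$, $\xi$, and two positive random variables $g$ and $C$ be independent. Let $G$ be the distribution of $gA$. Then $G$ is represented by*
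$$
\begin{aligned}
H_0:&\quad \delta=0, &\sigma^2&=\frac{CD}{D+A},\\
H_1:&\quad \delta=\sqrt{gA}\;\xi, &\sigma^2&=\frac{CD}{D+(1+g)A},
\end{aligned}\tag{4}
$$
*where, in both cases, $\beta\sim N_d(0,(C-\sigma^2)I)$ given the other variables.*

*Conversely, suppose that $Eg^{-a}<\infty$. Then, under every representing null prior, $\sigma^2$ is distributed as $CB$ for some $C>0$ independent of $B\sim\mathrm{Beta}(N-a,a)$.*

For $k=1$, $a=1/2$ and $C=1$, the null prior in (4) is that of Kiefer and Schwartz (1965).

The freedom to choose $C$ allows conventional null priors. If $N-a\ge1/2$, a $\chi^2_1$ variable is a product of independent $\mathrm{Beta}(1/2,N-a-1/2)$, $\mathrm{Beta}(N-a,a)$ and $\chi^2_{2N}$ variables. (The first factor is 1 when $N-a=1/2$.) Hence $\sigma$ may have any half-normal, half-$t$ or half-Cauchy prior under $H_0$.

The converse applies to normal and Cauchy priors on $\delta$. It forces $E\sigma^{-2(N-a)}=\infty$, so no inverse gamma prior on $\sigma^2$ under $H_0$ can reproduce the $g$-prior or JZS Bayes factor.

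### 4.2 Dependence on sample size

The priors in (4) depend on the degrees of freedom. In the one-sample problem, we can show that such dependence is unavoidable.

**Theorem 4.2 (two sample sizes).** *Let $x_1,x_2,\ldots$ be independent $N(\mu,\sigma^2)$ observations, let $H_0$ specify $\mu=0$, and let $2\le n<n'$. For any $G$ and $G'$, no single pair of proper priors, on $\sigma$ and on $(\mu,\sigma)$, represents both $G$ at sample size $n$ and $G'$ at sample size $n'$.*

### 4.3 Approximation

Theorem 3.2 concerns exact agreement. Approximate agreement is always possible, but in the nonrepresentable case it requires increasingly vague priors. Define
$$
\Delta(\Pi_0,\Pi_1)=\operatorname*{ess\,sup}\left|\frac{m_1}{m_0+m_1}-\frac{BF_G}{1+BF_G}\right|,
$$
where the supremum is taken over the sample space.

**Theorem 4.3 (approximation).** *For every $G$, there are proper priors with $\Delta(\Pi_0^j,\Pi_1^j)\to0$. If $G$ is not representable, every such sequence satisfies*
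$$
\sup_{c>0}\Pi_0^j(c\le\sigma\le Kc)\to0\qquad\text{for every }K>1.
$$

## 5. Examples

### 5.1 Two-sample $t$ statistics

Datta et al. (2025a) display JZS and inverse-moment BFFs for two groups of 15 observations. In this design, $k=d=1$, $m=28$ and $\delta=\sqrt{7.5}\,(\mu_1-\mu_2)/\sigma$. The parameter $\beta$ is $\sqrt{30}$ times the overall mean.

Consider a Cauchy prior with scale $r$ on $(\mu_1-\mu_2)/\sigma$. Draw independently $Z\sim N(0,1)$, $D\sim\chi^2_{28}$ and $g\sim7.5r^2/\chi^2_1$. Under $H_1$, set
$$
\delta=\sqrt g\,Z,\qquad \sigma^2=\frac{CD}{D+(1+g)Z^2},\qquad \beta\sim N(0,C-\sigma^2).
$$
Under $H_0$, use the same formulas with $g=0$. For any constant $C>0$, the Bayes factor from all 30 observations equals the JZS Bayes factor for almost every data set. A single null prior serves for every $r$.

Normal-moment BFFs in this design are representable exactly when their order is less than 14. The inverse-moment BFFs are not representable at any positive effect size.

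### 5.2 Variable selection

Consider a regression with $n$ observations and a finite list of full-rank models. The null model has $d$ columns. Every other model $\gamma$ adds $k_\gamma$ columns to these, where $1\le k_\gamma<n-d$. Let $R^2_\gamma$ be its partial coefficient of determination. With the usual improper prior on the common coefficients and $\sigma$, a mixture of $g$-priors gives the Bayes factors
$$
E\left[(1+g)^{-k_\gamma/2}\left(1-\frac{g}{1+g}R_\gamma^2\right)^{-(n-d)/2}\right]\tag{5}
$$
against the null model (Liang et al., 2008). The distribution of $g$ may be any probability distribution on $(0,\infty)$, and it may depend on $\gamma$. This includes the Zellner–Siow, hyper-$g$ and robust priors.

**Corollary 2.** *There are proper priors, one for each model, under which all Bayes factors against the null model equal (5). For any fixed positive prior model probabilities, the resulting vector $p$ of posterior model probabilities is admissible under the Brier loss $\sum_{\gamma'}(p_{\gamma'}-1\{\gamma'=\gamma\})^2$. Here risk is a function of the true model $\gamma$ and all of its parameters.*

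## 6. Replicated experiments

An aggregated BFF is a product of Bayes factors from conditionally independent studies. Suppose that study $i$ has its own parameters $(\sigma_i,\beta_i,\delta_i)$, degrees of freedom and prior $G_i$. The null hypothesis is that every $\delta_i=0$. Allowing the priors to be dependent across studies does not remove the obstruction.

**Corollary 3.** *The product $\prod_{i=1}^MBF_{G_i}$ is the full-data Bayes factor for some pair of proper joint priors if and only if every $G_i$ is representable.*

For example, Datta et al. (2025b) aggregate 20 replications of the Stroop experiment using normal-moment priors of order close to 10. The smallest study has 43 degrees of freedom. Treating the order as fixed, each point on their aggregated curve is therefore a proper-prior Bayes factor for the paired differences from all 20 sites. If an inverse-moment prior were used at even one site, this would fail.

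## 7. Discussion

For a fixed design, the impropriety of the priors behind JZS and $g$-prior Bayes factors is inessential. The same Bayes factors follow from explicit proper priors with the same distribution of standardized effects. The agreement concerns model probabilities, and need not extend to posterior distributions of parameters within a model. The representing priors also make $\sigma$ and the effect size dependent, and they vary with the design.

Among nonlocal priors, the order of the zero at the null value matters. Moment priors are representable provided that the residual degrees of freedom exceed twice their order. Inverse-moment and inverse gamma priors are not representable at any sample size. Their BFFs remain valid Bayes factors for the test statistic, and we make no claim that they are inadmissible.

Datta et al. (2025a) found that moment priors of moderate order perform much like inverse-moment priors. An analyst who wants a nonlocal BFF that also has an exact proper Bayesian interpretation for the full data can therefore use a moment prior of order less than $m/2$.

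## Supplementary material

We use three standard facts (Feller, 1971, Ch. XIII; Schilling et al., 2012, Ch. 1).

- A measure is determined by its Laplace transform on an open set where the transform is finite.
- Products and finite pointwise limits of completely monotone functions are completely monotone.
- If completely monotone functions converge pointwise to a finite limit, their representing measures converge vaguely.

### Preliminary lemma

**Lemma S1.**

*(a) If a pair of priors represents $G$, its marginals for $\sigma$ and $(\sigma,\delta)$ represent $G$ in the model with $d=0$.*

*(b) Suppose that a pair represents $G$ for $d=0$, and that $\sigma^2\le c$ under both priors. Adding $\beta\sim N_d(0,(c-\sigma^2)I)$, conditionally on the other parameters, gives a representation for any $d$.*

*(c) Under a representing $\Pi_1$, $\delta$ is distributed as $\sqrt\lambda\,\xi$.*

*Proof.* For (a), integrate (2) over $Y$. For (b), note that $Y\sim N_d(0,cI)$ independently of $(X,W)$ under both hypotheses.

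For (c), the density of $U$ under $m_1$, relative to its null density, equals both (1) and $\int E\exp(-|\delta|^2/2+\sqrt Q\,\delta'U)\,d\Pi_1$. Expand both expressions in power series about $U=0$. The two distributions of $\delta$, each weighted by $e^{-|\delta|^2/2}$, then have the same moments. The weighted measures have finite moment generating functions, so they coincide. ∎

### Proof of Theorem 3.1

Take $d=0$, write $\psi=\psi_{\Pi_0}$ and $L=L_G$, and let $c_N=1/(2^N\Gamma(N))$. Then $m_0=(2\pi S)^{-N}\psi(S)$. Substituting $v=\lambda Q/S$ for $Q$ in (1) gives
$$
(2\pi)^NBF_G\,m_0=c_N\int_0^\infty E\big[e^{\sqrt v\,\xi'X}\big]\,v^{N-1}\psi(S)L(vS)\,dv.\tag{S1}
$$
For any measure $\Pi_1$, we also have
$$
(2\pi)^Nm_1=\int e^{\delta'X/\sigma}\,\sigma^{-2N}e^{-|\delta|^2/2-S/(2\sigma^2)}\,d\Pi_1.\tag{S2}
$$

*Necessity.* By Lemma S1(a), we may assume that $d=0$. The sampling density is bounded uniformly in the parameters when $|W|$ is bounded away from zero. Hence $m_0$ and $m_1$ are continuous on $\{W\neq0\}$, and (2) holds everywhere on that set.

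Fix $S=s$. On the ball $|X|^2<s$, (S1) and (S2) are Laplace transforms in $X$ of finite measures on $\mathbb R^k$. The arguments of these measures are $\sqrt v\,\xi$ and $\delta/\sigma$, respectively. The transforms agree, so the measures agree. Evaluating them on a spherical shell gives, for $v,h>0$,
$$
\int_{\{v\le|\delta|^2/\sigma^2\le v+h\}}\sigma^{-2N}e^{-|\delta|^2/2-s/(2\sigma^2)}\,d\Pi_1
=c_N\,\psi(s)\int_v^{v+h}u^{N-1}L(us)\,du.
$$
This holds for every $s>0$, and the left side is completely monotone in $s$. Divide by $h$ and let $h\downarrow0$. Because $L$ is continuous, (3) follows.

*Sufficiency.* Suppose that $\Pi$ satisfies (3). Reweight $\Pi$ by $(1+\sigma^2)^{-N}$, normalize, and map $\sigma^2$ to $\sigma^2/(1+\sigma^2)$. The resulting probability distribution $\Pi_0$ has $\sigma\le1$, and $\psi(s)\propto e^{-s/2}\psi_\Pi(s)$. By (3),
$$
\psi(s)L(vs)=\int_{[1,\infty)}e^{-sp/2}\,K_v(dp)
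$$
for nonnegative measures $K_v$. These are vaguely continuous in $v$, and hence measurable in $v$.

Let $\Pi_1$ be the image of the measure
$$
c_N\,v^{N-1}p^{-N}e^{v/(2p)}\,K_v(dp)\,dv\,P(d\xi)
$$
under the map $\sigma=p^{-1/2}$, $\delta=\sqrt{v/p}\,\xi$. Then (S2) reduces to (S1), so $m_1=BF_G\,m_0$. Integrating over the sample space shows that $\Pi_1$ has total mass $\int BF_G\,m_0=1$. Both priors have $\sigma\le1$, so Lemma S1(b) extends the representation to any $d$. ∎

**Lemma S2.** *If $s^\varepsilon L_G(s)$ is completely monotone for some $0<\varepsilon<N$, then $G$ is representable.*

*Proof.* Let $\sigma^2\sim\mathrm{Beta}(\varepsilon,N-\varepsilon)$ under $\Pi$. Then $w=\sigma^{-2}-1$ has density proportional to $w^{N-\varepsilon-1}(1+w)^{-N}$. It follows that
$$
\psi_\Pi(s)\propto s^\varepsilon e^{-s/2}.\tag{S3}
$$
Thus $\psi_\Pi(s)L_G(vs)$ is a positive multiple of $e^{-s/2}(vs)^\varepsilon L_G(vs)$, and (3) holds. ∎

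### Proof of Theorem 3.2

Suppose that (3) holds. The function $\psi_\Pi$ is positive, and $\psi_\Pi(s)\to0$ as $s\downarrow0$ by bounded convergence. We can therefore choose $s_1<s_2$ with $\psi_\Pi(s_2)\ge2\psi_\Pi(s_1)$.

Completely monotone functions are nonincreasing, so $L_G(vs_1)\ge2L_G(vs_2)$ for every $v>0$. With $\kappa=s_2/s_1$, iteration gives
$$
L_G(\kappa^{-j})\ge2^jL_G(1),\qquad j=1,2,\ldots.
$$
Choose $0<\eta<N$ with $\kappa^\eta<2$. The function $x^\eta e^{-x}$ is bounded, so
$$
L_G(s)\le\text{const}\cdot s^{-\eta}\int\lambda^{\eta-N}G(d\lambda).
$$
The last integral is finite by assumption. Hence $L_G(\kappa^{-j})=O(\kappa^{\eta j})$, which is a contradiction. ∎

### Proof of Theorem 3.3

Suppose first that $a\ge N$. For every $a'<N$, the function $q(\lambda)/\lambda^{a'-1}$ is increasing near zero, and so is bounded there. Theorem 3.2 therefore applies.

Now suppose that $a<N$. With $x=1/(2\lambda)$, write
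$$
L_G(s)=\int_0^\infty e^{-sx}\ell(x)\,dx,\qquad \ell(x)=2\lambda^{2-N}e^{-\lambda/2}q(\lambda).
$$
Then
$$
-\frac{x\ell'(x)}{\ell(x)}=2-N-\frac\lambda2+\frac{\lambda q'(\lambda)}{q(\lambda)}.
$$
The right side is bounded above by some $K\ge1$. It tends to $1-(N-a)$ as $\lambda\downarrow0$ and to $-\infty$ as $\lambda\to\infty$. With $\eta=\min(N-a,1)/2$, it is therefore at most $1-\eta$ outside a compact subinterval of $(0,\infty)$.

Integrating these bounds shows that, for some $K'\ge1$ and all $x>0$ and $0<u<1$,
$$
\frac{\ell(ux)}{\ell(x)}\le1+\omega(u),\qquad \omega(u)=\min\{u^{-K},K'u^{\eta-1}\}-1\ge0.
$$
The function $\omega$ is integrable near 0 and is $O(1-u)$ near 1. Hence
$$
J=\int_0^1\omega(u)(1-u)^{-3/2}\,du<\infty.
$$
Choose $0<\varepsilon<\min(1/2,1/J)$, and set $\ell=0$ on $(-\infty,0]$. The identity
$$
s^\varepsilon=\frac{\varepsilon}{\Gamma(1-\varepsilon)}\int_0^\infty(1-e^{-sz})\,z^{-1-\varepsilon}\,dz
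$$
leads to Marchaud's formula for a fractional derivative:
$$
s^\varepsilon L_G(s)=\frac{\varepsilon}{\Gamma(1-\varepsilon)}\int_0^\infty\!\!\int_0^\infty e^{-sx}\,\frac{\ell(x)-\ell(x-z)}{z^{1+\varepsilon}}\,dx\,dz.
$$
Substituting $z=(1-u)x$, we find that
$$
\int_0^\infty\frac{[\ell(x-z)-\ell(x)]_+}{z^{1+\varepsilon}}\,dz\le J\,\ell(x)\,x^{-\varepsilon}.
$$
Moreover, $\int e^{-sx}\ell(x)x^{-\varepsilon}dx=2^\varepsilon\int\lambda^{\varepsilon-N}e^{-\lambda/2-s/(2\lambda)}G(d\lambda)$ is finite. The negative part of the double integrand is thus integrable, and the order of integration may be reversed.

The range $z>x$ contributes $\ell(x)x^{-\varepsilon}/\varepsilon$ to the integral over $z$. Consequently,
$$
\int_0^\infty\frac{\ell(x)-\ell(x-z)}{z^{1+\varepsilon}}\,dz\ge\ell(x)\,x^{-\varepsilon}\left(\frac1\varepsilon-J\right)\ge0.
$$
Thus $s^\varepsilon L_G(s)$ is completely monotone, and Lemma S2 applies. ∎

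### Proof of Theorem 4.1

*Construction.* First take $d=0$, $C=1$ and a fixed $g\ge0$, and let $\rho=g/(1+g)$. Change variables from $(A,D)$ to
$$
w=\frac{(1+g)A}{D},\qquad Q=D+(1+g)A.
$$
Then $\sigma^{-2}=1+w$ and $|\delta|^2/\sigma^2=\rho wQ$. The inverse map has Jacobian $Q/[(1+g)(1+w)^2]$. The density of $(w,Q)$, multiplied by $\sigma^{-2N}e^{-|\delta|^2/2}$, is therefore
$$
\frac{(1+g)^{-a}\,w^{a-1}Q^{N-1}e^{-Q/2}}{2^N\Gamma(a)\Gamma(N-a)}.
$$
Insert this expression in (S2) and rescale $w$ by $S$. We obtain
$$
m_1=\frac{2^a\Gamma(N)}{(2\pi)^N\Gamma(N-a)}\,S^{-a}e^{-S/2}\times(1+g)^{-a}\,E\exp\!\left(\sqrt{\rho AQ}\;\xi'U\right),\tag{S4}
$$
where now $A\sim\chi^2_{2a}$ and $Q\sim\chi^2_{2N}$ are independent.

Setting $g=0$ identifies the factor before the multiplication sign as $m_0$. For any nonnegative function $f$,
$$
E\big[e^{-gA/2}f(gA)\big]=(1+g)^{-a}Ef(\rho A).
$$
The remaining factor in (S4) is therefore (1) with $\lambda=gA$. This proves (2) for fixed $g$.

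Because $BF_G$ is scale invariant, (2) is preserved when $\sigma^2$ is multiplied by a constant $C$ under both priors. Lemma S1(b) then introduces $\beta$. Finally, average (2) over $g$, on which $m_0$ does not depend, and then over $C$, on which $BF_G$ does not depend.

*Converse.* The density of $G$ is $\lambda^{a-1}h(\lambda)$, where
$$
h(\lambda)=\frac{E\big[(2g)^{-a}e^{-\lambda/(2g)}\big]}{\Gamma(a)}.
$$
By assumption, $h$ is bounded and has a positive limit $h_0$ at zero. Dominated convergence gives, as $v\downarrow0$,
$$
v^{N-a}L_G(vs)=\int_0^\infty u^{a-N-1}h(vu)\,e^{-vu/2-s/(2u)}\,du\;\longrightarrow\;h_0\,\Gamma(N-a)\,(2/s)^{N-a}.
$$
Let $\Pi$ be the marginal distribution of $\sigma$ under a representing null prior. By Theorem 3.1, $s^{a-N}\psi_\Pi(s)$ is completely monotone. Hence
$$
\psi_\Pi(s)=\int s^{N-a}e^{-sp/2}\,K(dp)
$$
for a nonnegative measure $K$. Because $\psi_\Pi$ is bounded, $K$ has no atom at zero.

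By (S3), for each $p>0$ the integrand is proportional to the $\psi$-transform of the distribution with $\sigma^2=B/p$, where $B\sim\mathrm{Beta}(N-a,a)$. The $\psi$-transform determines a measure, by uniqueness of Laplace transforms. Thus $\Pi$ is a mixture of these distributions. ∎

### Proof of Theorem 4.2

Suppose that such priors exist. Denote the two Bayes factors by $b(x)$ and $b'(x,z)$, where $x\in\mathbb R^n$ and $z\in\mathbb R^{n'-n}$. Both are scale invariant. Let $\Psi(x)=E\,b'(x,Z)$, with $Z$ standard normal. Integrating (2) at sample size $n'$ over $z$, and comparing with (2) at sample size $n$, gives
$$
\int\sigma^{-n}e^{-|x|^2/(2\sigma^2)}\,\big[\Psi(x/\sigma)-b(x)\big]\,\Pi_0(d\sigma)=0\tag{S5}
$$
for almost every $x$.

Fix a unit vector $u\in\mathbb R^n$ that is not proportional to $(1,\ldots,1)$, such that (S5) holds at $x=ru$ for almost every $r>0$. Almost every unit vector has these properties.

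At sample size $n'$, $U$ is the cosine of the angle between the data and the vector of ones. The subspace $\{(ru,z):r\in\mathbb R,\ z\in\mathbb R^{n'-n}\}$ does not contain that vector. Hence $|U|$ is bounded away from 1 on its nonzero elements, and $b'$ is bounded and continuous there. It follows that $\Psi(ru)$ is bounded and continuous in $r>0$. As $r\downarrow0$, it tends to $b_0=E\,b'(0,Z)$, which does not depend on $u$.

Let $h(r)=r^ne^{-r^2/2}[\Psi(ru)-b(u)]$. Equation (S5) states that $\int h(r/\sigma)\,\Pi_0(d\sigma)=0$. Taking Fourier transforms in $\log r$ gives
$$
E_{\Pi_0}\big[\sigma^{i\theta}\big]\int_0^\infty r^{i\theta-1}h(r)\,dr=0\qquad\text{for all real }\theta.
$$
The first factor is nonzero near $\theta=0$, because $\Pi_0$ is proper. The second factor is analytic in a strip about the real axis, so it vanishes identically. Hence $h=0$.

Letting $r\downarrow0$ now gives $b(u)=b_0$ for almost every $u$. This contradicts the strict monotonicity of $BF_G$. ∎

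### Proof of Theorem 4.3

*Existence.* Let $0<\varepsilon<N$, and let $B\sim\mathrm{Beta}(N-\varepsilon,\varepsilon)$ be independent of $\lambda\sim G$. Define a probability distribution $G_\varepsilon$ by
$$
\int f\,dG_\varepsilon=c_\varepsilon\,E\big[e^{-(1-B)\lambda/2}f(B\lambda)\big],
$$
where $c_\varepsilon$ is the normalizing constant. The substitution $1/B=1+w$ shows that
$$
E\big[B^{-N}e^{-s/(2\lambda B)}\mid\lambda\big]\propto(\lambda/s)^\varepsilon e^{-s/(2\lambda)},
$$
with a constant depending only on $N$ and $\varepsilon$. Thus $s^\varepsilon L_{G_\varepsilon}(s)$ is completely monotone, and $G_\varepsilon$ is representable by Lemma S2. Its Bayes factor is
$$
BF_{G_\varepsilon}(U)=c_\varepsilon\,E\exp\!\left(-\lambda/2+\sqrt{B\lambda Q}\;\xi'U\right).
$$

As $\varepsilon\downarrow0$, we have $B\to1$ in probability and $c_\varepsilon\to1$. In the two-sided case, and in the one-sided case with $U\ge0$, the average of $e^{z\xi'U}$ over $\xi$ is nondecreasing in $z\ge0$. Hence $BF_{G_\varepsilon}\le c_\varepsilon BF_G$, and Fatou's lemma gives $BF_{G_\varepsilon}\to BF_G$. In the one-sided case with $U<0$, bounded convergence gives the same limit. These arguments include $|U|=1$, where the limit may be infinite.

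The posterior probabilities are monotone functions of $|U|\in[0,1]$, or of $U\in[-1,1]$. Their limit $BF_G/(1+BF_G)$ is continuous on this closed interval, by monotone convergence at the endpoints. Pointwise convergence of monotone functions to a continuous limit on a compact interval is uniform. This proves the first assertion.

*Necessity of vague priors.* Suppose that $\Delta_j=\Delta(\Pi_0^j,\Pi_1^j)\to0$ and that, along a subsequence, $\Pi_0^j(c_j\le\sigma\le Kc_j)\ge\eta>0$. With $P=BF_G/(1+BF_G)$, we have
$$
\big|m_1^j-P\,(m_0^j+m_1^j)\big|\le\Delta_j\,(m_0^j+m_1^j).\tag{S6}
$$
This inequality is preserved by integration over $Y$ and by a common rescaling of $\sigma$. We may therefore take $d=0$ and $c_j=1$. By continuity, (S6) then holds whenever $W\ne0$.

Pass to a further subsequence along which the priors converge vaguely to finite measures $\Pi_0$ on $(0,\infty)$ and $\Pi_1$ on $(0,\infty)\times\mathbb R^k$. For $W\ne0$, the sampling density is a continuous function of the parameters that vanishes at infinity on these spaces. The marginal densities therefore converge pointwise, and (S6) gives $m_1=BF_G\,m_0$ in the limit.

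The measure $\Pi_0$ has mass at least $\eta$. Integrating the last identity shows that $\Pi_1$ has the same mass as $\Pi_0$. After normalization, the pair represents $G$ for $d=0$. By Theorem 3.1, $G$ is representable for every $d$. ∎

### Proofs of the corollaries

*Corollary 1.* Let $P=m_1/(m_0+m_1)$, and take expectations under $(m_0+m_1)/2$. For the full data, $\mathrm{D_{EP}}=2EP^2$. The posterior probability given the test statistic $T$ is $E(P\mid T)=BF_G/(1+BF_G)$. The difference between the two values of $\mathrm{D_{EP}}$ is therefore $2E\operatorname{Var}(P\mid T)$. It vanishes exactly when (2) holds. ∎

*Corollary 2.* The quantities $N=(n-d)/2$, $S$, $Y$ and $\beta$ are the same for every comparison with the null model. For model $\gamma$, let $m_\gamma=n-d-k_\gamma$. Apply Theorem 4.1 without the nuisance coefficients, taking $a=k_\gamma/2$ and
$$
C\sim\mathrm{Beta}\big(1/2,(m_\gamma-1)/2\big),
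$$
with $C=1$ if $m_\gamma=1$.

Under the null prior, $\sigma^2$ is the product of $C$ and an independent $\mathrm{Beta}(m_\gamma/2,k_\gamma/2)$ variable. Thus $\sigma^2\sim\mathrm{Beta}(1/2,N-1/2)$, regardless of $\gamma$. All of the priors have $\sigma\le1$. Applying Lemma S1(b) with $c=1$ gives one null prior that serves for every comparison.

Because $\sqrt A\,\xi\sim N_{k_\gamma}(0,I)$ and $|U|^2=R_\gamma^2$, the Bayes factor in (S4) equals
$$
(1+g)^{-k_\gamma/2}\,Ee^{\rho QR_\gamma^2/2}=(1+g)^{-k_\gamma/2}\,(1-\rho R_\gamma^2)^{-N}.
$$
Averaging over $g$ gives (5).

The posterior probability vector is then the Bayes rule for a proper prior under a bounded, strictly convex loss. It is unique up to Lebesgue null sets, and every sampling distribution has a positive Lebesgue density. A dominating rule would also be Bayes, and so would have the same risk function. The rule is therefore admissible. ∎

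*Corollary 3.* If every $G_i$ is representable, take products of the representing priors. Conversely, suppose that $m_1=m_0\prod_iBF_{G_i}$, and integrate out the data from every study other than study $j$. Given the null parameters, the studies are independent and each $BF_{G_i}$ has expectation 1. The marginal priors for study $j$ therefore satisfy (2). ∎
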